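# An 8/5-Approximation Algorithm for the Metric Generalized, Multiple Depot Hamiltonian Path Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic 8/5-approximation algorithm for the Generalized, Multiple Depot Hamiltonian Path Problem (GMDHPP) with symmetric costs that satisfy the triangle inequality. The numbers of depots and salesmen are part of the input. Rathinam and Sengupta announced a ratio of 3/2 for this problem. We show that their proof rests on a false identity and that, under a choice of ties it permits, their algorithm returns solutions costing arbitrarily close to twice the optimum. The remaining guarantees known to us for an unbounded number of salesmen are 2 or tend to 2. We improve on these, but we do not reach 3/2.

**Keywords:** approximation algorithm, multiple depots, Hamiltonian path, matroid intersection, matching.

## I. Introduction

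An instance of the GMDHPP has $k$ depots with one salesman each, $n$ destinations, and an integer $p\ge1$. The task is to

- select at most $p$ salesmen,
- give each of them a path that starts at his depot and ends anywhere, so that every destination is visited exactly once, and
- minimize the total cost of the paths.

Costs are symmetric and satisfy the triangle inequality throughout.

For one salesman, Hoogeveen [10] obtained the ratio 3/2. For constant $p$, one can enumerate the endpoints of the paths and use the reduction of Multi-Path TSP to the Traveling Salesman Problem (TSP) by Traub and Vygen [14], which builds on [15]. Together with [11], this gives a ratio slightly below 3/2. The running time is not polynomial when $p$ grows.

When $p$ is part of the input, doubling a cheapest constrained forest gives the ratio 2 (see [12]). Extensions of Christofides' heuristic to neighboring problems have ratios that tend to 2:

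- $2-1/k$ for a $k$-depot Hamiltonian path problem without the bound $p$, for $k\ge2$ [19];
- $2-1/(p+2)$ for at most $p$ paths from a single depot [17];
- $2-1/(2p)$ for the version of the GMDHPP with closed tours [18].

Constant ratios below 2 were found recently for the multiple depot TSP ($1+1/\sqrt2$, Zhao, Liu and Xiao [20]) and for Multi-Path TSP (1.8833, Alimi and Ruderer [1]). Those two problems prescribe both ends of every route and place no limit on how many of the salesmen work.

This paper proves the ratio **8/5 for all $k$ and $p$** (Theorem III.1). Depots may coincide, so the theorem also improves the ratio of [17] for every $p$. Since Rathinam and Sengupta [12] announced the smaller ratio 3/2, we first explain why that result does not stand.

### A. Review of the announced 3/2-approximation algorithm

A *constrained forest* is a spanning forest with exactly one depot in each tree and at most $p$ edges at the depots. The algorithm of [12] has two steps.

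1. Dualize the degree constraints. Compute optimal Lagrange multipliers and a constrained forest that is optimal for them.
2. Run Hoogeveen's algorithm on the vertex set of each tree.

The analysis relies on Proposition II.3 of [12], which asserts that the Lagrangian bound of the instance equals the sum of the Lagrangian bounds of these vertex sets. Its proof restricts the inner minimization to forests with the same vertex sets (equation (40) there). This preserves the value at the optimal multipliers. However, it can raise the value at other multipliers, and hence the maximum.

The appendix gives two counterexamples. In Proposition V.2, a permitted run of the algorithm has a ratio arbitrarily close to 2. In Proposition V.3, the identity fails for *every* partition of a six-vertex instance, so no rule for breaking ties restores it. We know of no valid 3/2-approximation algorithm for unbounded $p$, and this paper leaves its existence open.

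### B. Our approach

We write an optimal solution of a linear relaxation, of cost $C^*$, as an average of forests. Every nontrivial tree in these forests has a depot and one marked destination. Let $L$ be the average total distance between the depots and their marks. We build two solutions.

1. Double each tree except for the path from its depot to its mark. This gives cost at most $2C^*-L$ (Proposition IV.1).
2. Correct the parities of one forest by a single matching, which may join different trees and may link destinations to depots. This gives cost at most $\frac32C^*+\frac14L$ (Propositions IV.2 and IV.4).

The main point is that the matching may buy one link per depot at half its cost. The forest and the matching split into walks between depots, and no salesman needs to travel a final edge into a depot. We orient the walks so that such edges make up half the cost of the discounted links, while each depot still sends out at most one salesman. Without the discount, the second bound would be $\frac32C^*+\frac12L$ and the ratio would be 5/3.

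Several ingredients come from earlier work:

- Matroid intersection was used for forests with depots and terminals by Bae and Rathinam [3].
- Trying the members of a convex decomposition follows An, Kleinberg and Shmoys [2].
- Bounding a matching by half of a fractional solution is due to Wolsey [16] and to Shmoys and Williamson [13].
- Balancing tree doubling against a closed-up Christofides solution is a known route to 5/3 for one path [9].
- Taking the better of two orientations appears in the stacker crane algorithm of Frederickson, Hecht and Kim [6].

## II. Problem formulation

Let $D$ be the set of $k\ge1$ depots, $U$ the set of $n\ge1$ destinations, and $V=D\cup U$. The costs $c_{uv}$ are nonnegative rationals. Let $E$ be the set of edges with at least one end in $U$, and let $G=(V,E)$.

For $S\subseteq V$, let $E(S)$ be the set of edges with both ends in $S$, and $\delta(S)$ the set with exactly one end in $S$. We write $x(A)=\sum_{e\in A}x_e$ and $c(x)=\sum_e c_ex_e$. The multigraph $G/D$ arises by identifying all depots.

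Let $C^{opt}$ be the optimal cost of the GMDHPP. Let $C^*$ be the minimum of $c(x)$ over all $x\in\mathbb R^E_{\ge0}$ with

$$x(\delta(d))\le1\quad(d\in D),\qquad x(\delta(u))\le2\quad(u\in U),\tag{1}$$

$$x(\delta(D))\le p,\tag{2}$$

$$x(E)=n,\tag{3}$$

$$x(E(S))\le|S|-1\quad(\emptyset\ne S\subseteq U),\tag{4}$$

$$x(E(S\cup D))\le|S|\quad(S\subseteq U).\tag{5}$$

Every constrained forest is a spanning tree of $G/D$ and satisfies (2)–(5). The solutions of the GMDHPP are the constrained forests that also satisfy (1).

Let $C^{lag}$ be the Lagrangian bound of [12], obtained by dualizing (1) over the constrained forests. It equals the minimum of $c(x)$ over the convex combinations $x$ of constrained forests that satisfy (1) [7]. Therefore

$$C^*\le C^{lag}\le C^{opt}.\tag{6}$$

We use three standard facts. A *$T$-join* is an edge set whose odd-degree vertices are exactly those of $T$.

- **Fact 1** (Edmonds [4]). The convex hull of the forests of a loopless multigraph is given by $x\ge0$ and $x(E(S))\le|S|-1$ for all nonempty vertex sets $S$. A vector in the independent set polytopes of two matroids is a convex combination of common independent sets. Linear optimization over common independent sets takes polynomial time.
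- **Fact 2** (Edmonds and Johnson [5]). Let $|T|$ be even, and let $g\ge0$ satisfy $g(\delta(W))\ge1$ whenever $|W\cap T|$ is odd. Then there is a random $T$-join that contains each edge $e$ with probability at most $g_e$.
- **Fact 3** (Grötschel, Lovász and Schrijver [8]). For rational polytopes whose vertices have polynomial encoding length, polynomial-time separation and optimization are equivalent. Given either, a rational point of the polytope can be written in polynomial time as a convex combination of polynomially many vertices.

Constraints (3)–(5), with $x\ge0$, describe the spanning tree polytope of $G/D$. So the relaxation can be solved in polynomial time.

For a feasible $x$, define

$$a_d=x(\delta(d))\quad(d\in D),\qquad y_u=2-x(\delta(u))\quad(u\in U).$$

These nonnegative numbers measure the extent to which a path starts at $d$ or ends at $u$.

**Proposition II.1:** We have $y(U)=x(\delta(D))\le p$. For every nonempty $S\subseteq U$,

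$$x(\delta(S))+y(S)\ge2,\tag{7}$$

$$x(\delta(S))\ge y(S),\tag{8}$$

$$x(E(S))+y(S)\le|S|,\tag{9}$$

and (9) is an equality for $S=U$.

*Proof:* Summing the definition of $y$ over $S$ gives

$$2x(E(S))+x(\delta(S))+y(S)=2|S|.\tag{10}$$

With (4), this proves (7). By (3), and by (5) applied to $U\setminus S$,

$$x(E(S))+x(\delta(S))\ge|S|,\tag{11}$$

with equality for $S=U$. Subtracting (11) from (10) once gives (9), and subtracting it twice gives (8). Both are equalities for $S=U$. Finally, $\delta(U)=\delta(D)$. ∎

A *marked forest* is a pair $(F,X)$ such that

- $F$ is a constrained forest in which every depot has degree at most 1, and
- $X\subseteq U$ contains exactly one vertex, the *mark*, of each tree of $F$ that has an edge.

**Proposition II.2:** Given a rational feasible $x$, one can find in polynomial time marked forests $(F_j,X_j)$ and weights $\lambda_j>0$ with sum 1 such that

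$$x=\sum_j\lambda_j\chi^{F_j},\qquad y=\sum_j\lambda_j\chi^{X_j},$$

where $\chi$ denotes an incidence vector.

*Proof:* Add a vertex $z$ and the edges $Z=\{uz:u\in U\}$. Give $uz$ the value $y_u$. Define two matroids on $E\cup Z$.

- $M_1$ is the direct sum of the graphic matroid of $G/D$ and the free matroid on $Z$.
- $M_2$ is the direct sum of the graphic matroid of $(U\cup\{z\},E(U)\cup Z)$ and a truncated partition matroid on $\delta(D)$. The latter allows at most one edge per depot and at most $p$ edges in all.

The vector $(x,y)$ lies in the polytope of $M_1$ by (4), (5) and $y_u\le1$, which is (9) for $S=\{u\}$. It lies in the polytope of $M_2$ by (4) and (9) for the graphic part, and by (1) and (2) for the other part. By Facts 1 and 3, we can write it as a convex combination of common independent sets $I_j$, with weights $\lambda_j>0$.

Each $I_j$ has at most $n$ elements in $E$ and at most $n$ elements in $E(U)\cup Z$. By (3) and Proposition II.1, both bounds are attained on average. Hence both are attained by every $I_j$.

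Put $F_j=I_j\cap E$ and $X_j=\{u:uz\in I_j\}$. Then $F_j$ is a spanning tree of $G/D$, and $I_j\cap(E(U)\cup Z)$ is a spanning tree on $U\cup\{z\}$. So every component of $(U,F_j\cap E(U))$ has exactly one edge of $I_j$ to $D$ and exactly one to $z$. By independence in $M_2$, the depots used are distinct and number at most $p$. ∎

From now on, $x$ is optimal and this decomposition is fixed. Let $h_{du}$ be the total weight of those marked forests in which $u$ is the mark of the tree of depot $d$. Then

$$\sum_{u\in U}h_{du}=a_d\le1,\qquad\sum_{d\in D}h_{du}=y_u.\tag{12}$$

Define

$$L=\sum_{d\in D}\sum_{u\in U}h_{du}c_{du}.$$

## III. Approximation algorithm for GMDHPP

Let $F$ be one of the forests $F_j$. Let $q\le p$ be its number of depot edges, and let $T$ be its set of odd-degree destinations.

A *completion* of $F$ is a set $J$ of edges that covers each vertex of $T$ exactly once and covers no other destination. Its edges are of three kinds:

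- an *inner edge* $uv$ with $u,v\in T$, of price $c_{uv}$;
- a *regular link* $du$ with $d\in D$ and $u\in T$, of price $c_{du}$;
- a *discounted link* $du$ with $d\in D$ and $u\in T$, of price $\frac12c_{du}$.

A depot may have any number of regular links, but at most one discounted link. Write $\operatorname{price}(J)$ for the total price and $b(J)$ for the number of links. Counting degrees gives

$$b(J)\equiv|T|\equiv q\pmod2.\tag{13}$$

We call $J$ *admissible* if $b(J)\le2p-q$.

The algorithm, called *discount*, is as follows.

1. Solve (1)–(5) and compute the marked forests of Proposition II.2.
2. In each marked forest, double every edge that is not on a path from a depot to its mark. In every nontrivial tree, take an Euler trail from the depot to the mark and shortcut it. The cheapest solution obtained from one marked forest is the *first candidate*.
3. Let $F$ be the cheapest of the $F_j$. Find an admissible completion $J$ of minimum price (Lemma V.1). Let $H$ be the multigraph union of $F$ and $J$.
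4. Take an Euler tour of $H/D$ and cut it at every visit to the contracted vertex. Call the resulting walks in $H$ *segments*.
5. At each depot, pair up incident edges of $H$ that are not discounted links, until at most one of them remains. Call these *ordinary pairs*. Call the unpaired edges at the depot, including its discounted link if there is one, *spare*. If there are two spare edges, pair them too.
6. Join the segments at all pairs to form open or closed *chains*. Orient each chain so that its discounted links that enter depots carry at least half the cost of all its discounted links.
7. Now join the oriented segments at the ordinary pairs only, and delete the discounted links that enter depots. Assign each open walk to the depot where it starts, and each closed walk to a depot on it. Every salesman travels his closed walks first and his open walk last. Shortcutting gives the *second candidate*.
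8. Return the cheaper candidate.

Our main result is the following.

**Theorem III.1:** Suppose that the costs are nonnegative, symmetric and satisfy the triangle inequality. With $k$ and $p$ part of the input, algorithm *discount* runs in deterministic polynomial time and returns a feasible solution of the GMDHPP of cost at most

$$\tfrac85C^*\le\tfrac85C^{lag}\le\tfrac85C^{opt}.$$

## IV. Proof of Theorem III.1

We bound the two candidates separately.

**Proposition IV.1:** (Bound on the cost of doubling) The first candidate is feasible and costs at most $2C^*-L$.

*Proof:* Consider a tree $R$ with depot $d$ and mark $u$, and let $P$ be its $d$–$u$ path. After the doubling, only $d$ and $u$ have odd degree. So the Euler trail exists, and it costs

$$2c(R)-c(P)\le2c(R)-c_{du}.$$

A marked forest has at most $p$ such trees, and they cover $U$. Sum over these trees and average with the weights $\lambda_j$. The average cost is at most $2c(x)-L$. ∎

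**Proposition IV.2:** (Discounted links can be paid at half cost) For every admissible completion $J$, steps 4–7 give a feasible solution of cost at most $c(F)+\operatorname{price}(J)$.

*Proof:* Every destination has even degree in $H$. The contracted vertex of $H/D$ has degree $q+b(J)$, which is even by (13). Since $F$ makes $H/D$ connected, the Euler tour exists. It has $(q+b(J))/2\le p$ segments. Each segment starts and ends at a depot, and its interior is a nonempty sequence of destinations. Every destination lies in the interior of some segment.

Each of the two end edges of a segment belongs to at most one pair. So the pairs arrange the segments into paths and cycles, which are the chains. In either orientation of a chain, each of its pairs has one edge entering the depot and one edge leaving it.

Each discounted link enters its depot in exactly one of the two orientations of its chain. Hence the orientation required in step 6 exists. The links deleted in step 7 carry at least half the cost of all discounted links, so the remaining edges cost at most $c(F)+\operatorname{price}(J)$.

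It remains to check that the salesmen can travel these edges. Joining the segments at the ordinary pairs produces walks of two types.

- A *closed walk* is a cyclic sequence of segments joined by ordinary pairs. It contains a depot and has no spare edge, so nothing is deleted from it.
- An *open walk* begins with a spare edge leaving a depot, ends with a spare edge entering a depot, and has no other spare edge. Only its last edge can be deleted. The deletion loses no destination.

A depot has at most two spare edges, and if it has two, they are paired. Thus at most one spare edge leaves it, and at most one open walk starts there. The walks assigned to a depot can therefore be traveled one after another by its salesman.

There are no more walks than segments, so at most $p$ depots receive a walk. Finally, keep one visit to each destination and skip all visits to depots other than the start of each salesman. By the triangle inequality, this does not increase the cost. ∎

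### A. Bound on the price of the matching

We first meet the limit on the number of links in expectation, and then meet it exactly.

**Proposition IV.3:** There is a random completion $J$ of $F$ with

$$\mathbb E[\operatorname{price}(J)]\le\tfrac12C^*+\tfrac14L,\qquad\mathbb E[b(J)]\le p.$$

*Proof:* Build a multigraph $G'$ on $U\cup D'\cup\{o\}$, where $D'=\{d':d\in D\}$ is a copy of $D$ and $o$ is a new vertex. Its edges have the following prices and weights.

| Kind | One edge for each | Ends | Price | Weight $g$ |
|---|---|---|---|---|
| inner | $uv\in E(U)$ | $u,v$ | $c_{uv}$ | $x_{uv}/2$ |
| regular | $d\in D,\ u\in U$ | $o,u$ | $c_{du}$ | $x_{du}/2$ |
| discounted | $d\in D,\ u\in U$ | $d',u$ | $c_{du}/2$ | $h_{du}/2$ |
| idle | $d\in D$ | $d',o$ | $0$ | $1-a_d/2$ |

Write $\delta'$ for cuts in $G'$. By (12), we have $g\ge0$ and

$$g(\delta'(d'))=1\quad\text{for all }d\in D.\tag{14}$$

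We claim that every cut of $G'$ has weight at least 1. Let $W\ne\emptyset$ be the side without $o$, and put $S=W\cap U$. The inner and regular edges in the cut have total weight $x(\delta(S))/2$.

- Suppose that $W\cap D'=\emptyset$. Then $S\neq\emptyset$, and all discounted edges at $S$ are in the cut. By (12) and (7),
$$g(\delta'(W))=\tfrac12x(\delta(S))+\tfrac12y(S)\ge1.$$
- Suppose that some $d'$ lies in $W$. All edges at $d'$ are in the cut, except those that go to $S$. By (14), (12) and (8), which is trivial if $S$ is empty,
$$g(\delta'(W))\ge\tfrac12x(\delta(S))+1-\tfrac12\sum_{u\in S}h_{du}\ge1+\tfrac12\bigl(x(\delta(S))-y(S)\bigr)\ge1.$$

This proves the claim.

Let $T'$ be $T\cup D'$, with $o$ added if that is needed to make $|T'|$ even. By Fact 2, there is a random $T'$-join $J'$ that contains each edge $e$ with probability at most $g_e$. Its expected price is at most $\frac12c(x)+\frac14L$. By Proposition II.1, its expected number of regular and discounted edges is at most

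$$\tfrac12x(\delta(D))+\tfrac12y(U)\le p.$$

The degree of $d'$ in $J'$ is always odd, and its expectation is at most 1 by (14). So this degree equals 1 with probability one. In particular, $J'$ has at most one discounted edge for each depot.

We now turn $J'$ into a completion. Remove the idle edges. Detach each regular or discounted edge from $o$ or $d'$, and give it a new leaf as its end. The odd-degree vertices of the resulting graph are the vertices of $T$ and the new leaves. The graph therefore contains edge-disjoint paths that pair up these vertices. Treat each path as follows.

- Replace a path between $u,v\in T$ by the inner edge $uv$. The path consists of inner edges, so the price does not rise.
- Consider a path from $u\in T$ to a new leaf, whose last edge stands for the pair $(d,v)$. Replace it by the link $du$ of the same kind as that edge. Let $\theta=1$ for a regular edge and $\theta=\frac12$ for a discounted edge. The new price is $\theta c_{du}\le c_{uv}+\theta c_{dv}$, which is at most the price of the path.
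- Discard a path between two new leaves.

Discard all other edges as well. The result covers each vertex of $T$ exactly once and has at most one discounted link per depot, so it is a completion. Its price is at most that of $J'$, and its links come from distinct regular or discounted edges of $J'$. ∎

**Proposition IV.4:** (Bound on the price of the matching) The forest $F$ has an admissible completion of price at most $\frac12C^*+\frac14L$.

*Proof:* Let $B$ be the set of integers $b$ with $0\le b\le|T|$ and $b\equiv|T|\pmod 2$. For $b\in B$, let $f(b)$ be the minimum price of a completion with exactly $b$ links. Extend $f$ linearly between consecutive members of $B$. By Lemma V.1, the extension is convex.

Take $J$ from Proposition IV.3 and put $\bar b=\mathbb E[b(J)]$. By Jensen's inequality,

$$f(\bar b)\le\mathbb E[f(b(J))]\le\tfrac12C^*+\tfrac14L.$$

Let $b^-\le\bar b\le b^+$ be the nearest members of $B$ on either side of $\bar b$. One of $f(b^-)$ and $f(b^+)$ is at most $f(\bar b)$.

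We have $\bar b\le p\le2p-q$. By (13), the integer $2p-q$ has the same parity as the members of $B$. Hence $b^+\le2p-q$, and completions with $b^-$ or $b^+$ links are admissible. ∎

### B. Combining the bounds

The forest chosen in step 3 has $c(F)\le C^*$. By Propositions IV.2 and IV.4, the second candidate is feasible and costs at most $\frac32C^*+\frac14L$. With Proposition IV.1, the cheaper candidate costs at most

$$\frac15\bigl(2C^*-L\bigr)+\frac45\Bigl(\frac32C^*+\frac14L\Bigr)=\frac85C^*.$$

Step 1 takes polynomial time by Fact 3 and Proposition II.2. Step 3 needs at most $n+1$ minimum weight perfect matchings by Lemma V.1. The other steps are Euler traversals and shortcuts in polynomially many graphs. Together with (6), this proves Theorem III.1. ∎

## References

[1] M. Alimi and M. Ruderer, Improved approximation algorithms for Multi-Path TSP and Ordered TSP, arXiv:2611.29809, 2026.

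[2] H.-C. An, R. Kleinberg and D. B. Shmoys, Improving Christofides' algorithm for the s-t path TSP, *J. ACM* 62, 2015.

[3] J. Bae and S. Rathinam, Approximation algorithms for multiple terminal, Hamiltonian path problems, *Optim. Lett.* 6, 2012.

[4] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in *Combinatorial Structures and Their Applications*, 1970. See also A. Schrijver, *Combinatorial Optimization*, Springer, 2003, Chapters 41 and 50.

[5] J. Edmonds and E. L. Johnson, Matching, Euler tours and the Chinese postman, *Math. Program.* 5, 1973.

[6] G. N. Frederickson, M. S. Hecht and C. E. Kim, Approximation algorithms for some routing problems, *SIAM J. Comput.* 7, 1978.

[7] A. M. Geoffrion, Lagrangean relaxation for integer programming, *Math. Program. Study* 2, 1974.

[8] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

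[9] N. Guttmann-Beck, R. Hassin, S. Khuller and B. Raghavachari, Approximation algorithms with bounded performance guarantees for the clustered traveling salesman problem, *Algorithmica* 28, 2000.

[10] J. A. Hoogeveen, Analysis of Christofides' heuristic: some paths are more difficult than cycles, *Oper. Res. Lett.* 10, 1991.

[11] A. R. Karlin, N. Klein and S. Oveis Gharan, A (slightly) improved approximation algorithm for metric TSP, *STOC*, 2021.

[12] S. Rathinam and R. Sengupta, 3/2-approximation algorithm for a generalized, multiple depot Hamiltonian path problem, research report, University of California, Berkeley, 2007.

[13] D. B. Shmoys and D. P. Williamson, Analyzing the Held-Karp TSP bound: a monotonicity property with application, *Inform. Process. Lett.* 35, 1990.

[14] V. Traub and J. Vygen, *Approximation Algorithms for Traveling Salesman Problems*, Cambridge University Press, 2024.

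[15] V. Traub, J. Vygen and R. Zenklusen, Reducing Path TSP to TSP, arXiv:1907.10376, 2019.

[16] L. A. Wolsey, Heuristic analysis, linear programming and branch and bound, *Math. Program. Study* 13, 1980.

[17] J. Wu et al., An extension of the Christofides heuristic for a single-depot multiple Hamiltonian path problem, HAL hal-04476979, 2024.

[18] Z. Xu and B. Rodrigues, An extension of the Christofides heuristic for the generalized multiple depot multiple traveling salesmen problem, *European J. Oper. Res.* 257, 2017.

[19] Y. Yang, Z. Liu and W. Yu, Approximation algorithms for the k-depots Hamiltonian path problem, *Optim. Lett.* 16, 2022.

[20] J. Zhao, Y. Liu and M. Xiao, A $(1+1/\sqrt2)$-approximation for the multiple-depot traveling salesman problem, arXiv:2609.19537, 2026.

## V. Appendix

The first lemma is the standard convexity of matching cost in the cardinality. It uses $B$ and $f$ from the proof of Proposition IV.4.

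**Lemma V.1:** For each $b\in B$, a completion with $b$ links and price $f(b)$ can be found in polynomial time. If $b,b+4\in B$, then $2f(b+2)\le f(b)+f(b+4)$.

*Proof:* Take the complete graph on $T$ with weights $c$, and add $|T|+k$ vertices called *ports*.

- Each $u\in T$ has a private port, joined only to $u$, with weight $\min_d c_{du}$.
- Each depot $d$ has a port, joined to every $u\in T$ with weight $\frac12c_{du}$.

A regular link can always be moved to a nearest depot. So $f(b)$ is the minimum weight of a matching that covers $T$ and exactly $b$ ports. The private ports ensure that such a matching exists. To find a cheapest one, add $|T|+k-b$ vertices joined to all ports at weight zero, and compute a minimum weight perfect matching.

Let $M$ and $M'$ be optimal matchings for $b$ and $b+4$ in the graph without these added vertices. Every vertex of $T$ has degree 0 or 2 in $M\triangle M'$, so every path component ends at two ports. Since $M'$ covers more ports than $M$, some path component $P$ has both ends covered only by $M'$. Then $M\triangle P$ and $M'\triangle P$ each cover $T$ and exactly $b+2$ ports. Their total weight is $f(b)+f(b+4)$. ∎

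The remaining two statements concern [12] and are not used in the proof of Theorem III.1. For $\pi\in\mathbb R^V_{\ge0}$, define

$$w(\pi)=\min_F\Bigl[c(F)+\sum_{d\in D}\pi_d(\deg_F(d)-1)+\sum_{u\in U}\pi_u(\deg_F(u)-2)\Bigr],$$

where $F$ ranges over the constrained forests. Then $C^{lag}=\max_{\pi\ge0}w(\pi)$. Write $C^{lag}_S$ for this bound on the instance induced by a vertex set $S$.

**Proposition V.2:** For every $m\ge2$, there is an instance with positive metric costs and $k=p=m$ with the following property. For some optimal $\pi^*$ and some forest attaining $w(\pi^*)$, the algorithm of [12] returns a solution of cost at least $(2-2/m+1/m^2)\,C^{opt}$. This factor exceeds 3/2 for $m\ge4$.

*Proof:* Take the $m$ paths $d_i,u_{i,1},\dots,u_{i,m}$, and add the edges $u_{i,1}u_{i+1,1}$ for $i<m$. Give the edges of this tree length 1, and let $c$ be its distance function. The $d_i$ are the depots.

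Every constrained forest has $m^2$ edges, each of cost at least 1. The $m$ paths form a feasible solution of cost $m^2$. Hence $w(0)=C^{opt}=m^2$, and $\pi^*=0$ is optimal.

Let $F$ consist of $d_1u_{1,1}$ and all tree edges between destinations. It is a constrained forest of cost $m^2$, so it attains $w(0)$. It assigns every destination to $d_1$.

Consider a path from $d_1$ through all destinations that ends at $u$. Traced in the tree, it uses every edge of $F$, and it uses each edge off the $d_1$–$u$ path at least twice. Its cost is therefore at least $2m^2-c_{d_1u}\ge2m^2-(2m-1)$. ∎

**Proposition V.3:** There is an instance with positive metric costs, $k=p=2$ and $n=4$, for which $C^{lag}\le7$, while $C^{lag}_{S_1}+C^{lag}_{S_2}\ge8$ for every partition of $V$ into sets $S_1,S_2$ with one depot each.

*Proof:* On the real line, place the depots at 2 and 5 and the destinations at 0, 3, 4 and 7. The constrained forests

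$$\{\{2,0\},\{2,3\},\{3,4\},\{4,7\}\}\quad\text{and}\quad\{\{5,7\},\{5,4\},\{4,3\},\{3,0\}\}$$

both cost 7, and their average satisfies (1). Hence $w(\pi)\le7$ for all $\pi\ge0$.

Now let $S$ contain one depot, and let it extend a distance $l$ to the left and $r$ to the right of that depot. We claim that

$$C^{lag}_S\ge l+r+\min(l,r).\tag{15}$$

This is trivial if $S$ has no destination. Otherwise, take any $x$ that is feasible for (1)–(5) on $S$. Let $y^-$ and $y^+$ be the totals of $y$ to the left and to the right of the depot. By Proposition II.1 and (1), $y^-+y^+\le1$. Apply (7) to the destinations beyond each point of the line, and integrate. This gives

$$c(x)\ge l(2-y^-)+r(2-y^+)\ge l+r+\min(l,r),$$

and (15) follows from (6).

There are three cases for the partition.

- If 0 and 7 lie in the same part, that part contributes at least 9.
- If 0 is with depot 5 and 7 is with depot 2, the sum is at least 10.
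- Otherwise, 0 is with depot 2 and 7 is with depot 5. Let $r_1\le2$ and $l_2\le2$ be the distances by which the two parts extend toward each other. Covering 3 and 4 forces $r_1+l_2\ge2$. By (15), the sum is at least $4+2(r_1+l_2)\ge8$. ∎
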